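# Beyond the Common Frame: Generic Identifiability for Finite-Rank Mechanisms with Hidden Variables and Unknown Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based causal discovery with hidden variables divides the observed parents out of each equation and assumes that no other residuals are accidentally independent. We show that causal structure can be identified without either step. In a *finite-rank model*, an unknown increasing link of each variable is a finite sum of products of a function of its observed parents and a function of its hidden parents and noise. The number of terms and the hidden structure are arbitrary. We assume positive densities, regular links, locally bounded features and light tails.

For every graph, including graphs with bows and hidden mediators, we consider bounded continuous location-scale mechanisms without a common frame, in which each variable has a private hidden parent. For a dense $G_\delta$ set of these mechanisms, the observed law determines an explicit classification of all pairs into non-edges, visible edges and invisible pairs. It is the least classification among all finite-rank models with that law. For maximal arid graphs without hidden mediators, which include all DAGs and maximal ancestral graphs, this is the entire mixed graph. With Student noise, identity links and rank limited by the degrees of freedom, the same conclusion holds almost surely for smooth random mechanisms. No faithfulness condition is assumed.

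## 1 Introduction

Conditional independences leave many causal directions open (Spirtes et al., 2000), and restrictions on the mechanisms are the usual way to settle them. Without hidden variables, the known restrictions include additive noise (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear links (Zhang and Hyvärinen, 2009), location-scale noise (Immer et al., 2023) and low-dimensional quantile structure (Chen et al., 2025; Kamimura and Pham, 2026). With hidden variables much less is allowed. Wang and Drton (2023) and Zou et al. (2026) use linear or partially linear equations, and Li et al. (2024) use additive Gaussian errors. Maeda and Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) use additive residuals.

LSNM-UV (Anonymous, 2026) reaches location-scale residuals by requiring hidden parents to act inside a frame set by the observed parents. Like the additive residual theories, it also assumes residual faithfulness. Its authors call the common frame essential and make no claim that residual faithfulness is generic. A hidden shift that bypasses the scale, or a nonlinear sensor, already destroys their residual. This leaves the question of what can be identified when observed and hidden causes interact and nothing can be divided out.

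We answer it for interactions of any finite rank. (i) *Model and reduction.* We replace residuals by an identifiable interventional kernel. Along a visible edge, the moments of this kernel are algebraically dependent once the correct link is applied (Proposition 1). (ii) *Identifiability.* For generic mechanisms, no link and no finite rank can produce this signature for a reversed or invisible pair (Proposition 2). This identifies the pair pattern of an arbitrary latent DAG (Theorem 2). For identity links and Student noise there is an almost-sure version (Theorem 3). (iii) *Search and consistency.* An exhaustive oracle search is generically sound and complete (Theorem 4), and a minimum-distance rule is consistent over compact candidate classes (Corollary 5).

Several ingredients are known. The kernels are those of Tian and Pearl (2002), and the graphical notions are from Shpitser et al. (2018). That moments of a projection are polynomials in its direction is classical in tomography and random-coefficient regression (Helgason, 1999; Beran and Hall, 1992). We pass a signal through a graph with the parity device of Evans (2018; 2021). Genericity of ordinary faithfulness was studied by Meek (1995) and, in the topological sense, by Boeken et al. (2024). The main new step is to realize such signals at rank three while excluding all ranks and all links at once.

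## 2 Preliminaries

**Hidden paths.** Let $G$ be a finite DAG on observed vertices $X$ and hidden vertices $U$. Write $K_i$ and $Q_i$ for the observed and hidden parents of $i\in X$, and also for their values. Let $U_i$ be the set of hidden vertices with a directed path to $i$ whose interior is hidden. Let $M_i$ be the set of observed parents of members of $U_i$; these act on $i$ through hidden mediators.

The *latent projection* is the acyclic directed mixed graph (ADMG) on $X$ with $\mathrm{pa}(i)=K_i\cup M_i$, and with $i\leftrightarrow j$ when $U_i\cap U_j\ne\varnothing$. Graphical terms for observed vertices refer to this projection, and $\mathrm{pa}(S)=\bigcup_{v\in S}\mathrm{pa}(v)$.

**Definition 2.1 (Cluster).** A set $S\subseteq X$ is a *cluster rooted at* $R\subseteq S$ if it is connected by its own bidirected edges and every vertex of $S\setminus R$ has a directed path within $S$ to $R$. The union of all clusters rooted at $\{i\}$ is again one, denoted $S_i$.

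**Definition 2.2 (Pair pattern).** A pair $\{i,j\}$ is *linked* if some cluster is rooted at $\{i,j\}$, or $j\in\mathrm{pa}(S_i)$, or $i\in\mathrm{pa}(S_j)$. The pattern $T(G)$ labels the pair as

- a *non-edge* if it is not linked;
- a *visible edge* $j\to i$ if $j\in K_i$ and $j\notin M_i\cup S_i\cup\mathrm{pa}(S_i\setminus\{i\})$;
- *invisible* if it is linked and is not a visible edge in either direction.

Order the labels by non-edge $<$ visible edge $<$ invisible, with the two directions incomparable. Write $T(G)\le T(H)$ if the inequality holds for every pair.

Linked pairs are the densely connected pairs of Shpitser et al. (2018). An ADMG is *maximal arid* if $S_i=\{i\}$ for all $i$ and every linked pair is adjacent. All DAGs and maximal ancestral graphs are maximal arid. If the projection is maximal arid and all $M_i$ are empty, the visible edges are its directed edges and the invisible pairs are its bidirected edges. Then $T(G)$ is the ADMG.

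The word "visible" is borrowed from Pham et al. (2026), but the criterion differs from theirs. In $1\to2\to3\leftarrow4$ with $2\leftrightarrow3$, the edges $1\to2$ and $4\to3$ are visible, while $\{2,3\}$ and $\{1,3\}$ are invisible.

## 3 The Causal Model

LSNM-UV assumes

$$x_i=f_i^1(K_i)+g_i^1(K_i)\{f_i^2(Q_i)+g_i^2(Q_i)\epsilon_i\}.\tag{1}$$

We allow each observed variable to follow

$$h_i(x_i)=\varphi_i(K_i)\cdot\eta_i(Q_i,\epsilon_i),\qquad \varphi_i,\eta_i\in\mathbb R^{m_i}.\tag{2}$$

The *link* $h_i$, the *rank* $m_i$, the features $\varphi_i$ and the coefficients $\eta_i$ are all unknown. Hidden variables have arbitrary dimension and arbitrary measurable mechanisms. All exogenous noises are independent.

Equation (2) contains (1), post-nonlinear models and random-coefficient models. It also contains the general location-scale equation $x_i=F_i(K_i,Q_i)+G_i(K_i,Q_i)\epsilon_i$ whenever $F_i$ and $G_i$ are polynomials, tensor-product splines or sums of axis-aligned trees. In general $\eta_i$ is not a function of the observed variables.

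Let $E_x$ denote expectation over the noises when all observed variables are set to $x$.

**Assumption 1 (Regularity).** Each $h_i$ is $C^1$ with positive derivative. Each $\varphi_i$ is measurable and locally bounded. Given its parents, $x_i$ has a positive density $k_i=k_i(x_i\mid K_i,Q_i)$ on $\mathbb R$.

**Assumption 2 (Tails).** There is $a>0$ such that, for all $i$ and $S\subseteq X\setminus\{i\}$,
$$E_x\Big[e^{|\eta_i|^a}\prod_{v\in S}k_v\Big]\le C(x)\,E_x\Big[\prod_{v\in S}k_v\Big]$$
with $C$ locally bounded.

Assumption 2 holds if $E[e^{|\eta_i|^a}\mid Q_i]$ is bounded. By Fatou's lemma, it also holds if there are no hidden mediators, $Ee^{|\eta_i|^a}<\infty$, and the $k_v$ are bounded and continuous. A *finite-rank model* is a model (2) satisfying both assumptions. These are the rival explanations that we must exclude.

**The frame-free class.** Genericity refers to the following extension of (1), for any fixed $d\ge0$:

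$$x_i=f_i^1(K_i)+f_i^0(Q_i)+g_i^1(K_i)\{f_i^2(Q_i)+g_i^2(Q_i)\epsilon_i\}+\sum_{r=1}^d\phi_{ir}(K_i)\psi_{ir}(Q_i).\tag{3}$$

The shift $f_i^0$ bypasses the frame. We specify the class as follows.

- Each hidden variable lists its parents and a standard normal noise $\omega_u$. Thus $Q_i=(x_{M_i},\omega_{U_i})$, and hidden mechanisms are absorbed into the functions of $Q_i$.
- Each $i$ has a *private* hidden parent $\omega_i$, with no parents and no other child. Adding such parents does not change $T(G)$.
- Each $\epsilon_i$ has a fixed positive continuous density with $Ee^{|\epsilon_i|^a}<\infty$ for some $a>0$. Gaussian noise is allowed.
- For a fixed $B>0$, the functions in (3) are continuous, the scales take values in $(0,B]$, and the others take values in $[-B,B]$.

Let $\Theta_G$ be the space of these functions under locally uniform convergence. It is completely metrizable. Every $\theta\in\Theta_G$ defines a finite-rank model of rank $d+3$, with observed density $p_\theta$.

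### 3.1 Kernel reduction and moment characterization

A *query* consists of a candidate DAG $H$, a topological order $\prec$ of its observed vertices, and a pair $j\prec i$ that is not invisible in $H$. No cluster of $H$ is rooted at such a pair. Indeed, if $j\to i$, such a cluster would put $j$ in $S_i$.

Let $p$ be any positive density. Start with $W=\{v:v\preceq i\}$ and the marginal density $q$ of $x_W$. Alternate the following steps, using $H$, until neither changes $W$.

- **(A)** Keep $\{i,j\}\cap W$ and its ancestors within $W$. Integrate the other variables of $W$ out of $q$.
- **(D)** Keep the bidirected component $W'$ of $i$ within $W$. Replace $q$ by $\prod_{v\in W'}q(x_v\mid x_u:u\in W,\ u\prec v)$. The discarded variables remain as fixed arguments.

Every cluster rooted at $\{i\}$ survives both steps. The final set is a cluster rooted at its intersection with $\{i,j\}$, so it omits $j$ and equals $S_i$. Only (D) can remove $j$, so $x_j$ remains an argument.

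Write $\Phi(x_i\mid s,z)$ for the conditional density of $x_i$ in the final $q$. Here $s=x_j$, and $z$ collects the other remaining arguments. For $1\to2\to3$ with $1\leftrightarrow3$, the pair $(2,3)$ gives $\Phi=\int p(x_1)p(x_3\mid x_1,s)\,dx_1$.

**Lemma 1.** *Fix a query.*

*(i) $\Phi(x_i\mid s,z)=\int p(x)\Lambda(x_{\prec i})\,dx'$, where $x'$ collects the coordinates other than $x_i,s,z$, and $\Lambda>0$ is determined by the marginal law of $x_{\prec i}$.*

*(ii) If positive densities converge in $L^1$ to a positive density, their kernels $\Phi$ converge almost everywhere along a subsequence.*

*(iii) If $p$ comes from a model on $H$ with positive densities $k_v$, then almost everywhere*
$$\Phi=E_x\Big[k_i\prod_{v\in S_i\setminus\{i\}}k_v\Big]\Big/E_x\Big[\prod_{v\in S_i\setminus\{i\}}k_v\Big].\tag{4}$$

**Definition 3.1 (Flat and algebraic laws).** A positive density is *flat* at a query if $\Phi$ does not depend on $s$. For integers $m\ge1$ and reals $b>0$, let $\mathcal Z_{m,b}$ be the set of positive densities for which some nondecreasing $h:\mathbb R\to\mathbb R$ has the following properties. All coordinates of $(s,z)$ range over $[-b,b]$.

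- (Z1) On $[-b,b]$, $|h|\le m$ and all difference quotients of $h$ are at least $1/m$.
- (Z2) $\int\exp(|h(y)|^{1/m})\Phi(y\mid s,z)\,dy\le m$ for almost all $(s,z)$.
- (Z3) Put $\mu_k(s,z)=\int h(y)^k\Phi(y\mid s,z)\,dy$. For every set $J$ of $m+1$ positive integers and almost every $z$, the functions $(\mu_k(\cdot,z))_{k\in J}$ satisfy almost everywhere a nonzero polynomial equation of degree at most $D_J=(m+1)(\max J)^m$.

The density is *algebraic* at the query if for every $b$ it lies in some $\mathcal Z_{m,b}$.

**Proposition 1.** *The law of a finite-rank model on $H$ is algebraic at every query of $H$. It is flat if the queried pair is a non-edge of $H$.*

Along a visible edge, $s$ moves the features but not the law of the coefficients in (4). All moments are therefore polynomials in the same finitely many functions of $s$.

**Example for Proposition 1.** Let $y=f(s)+u+g(s)\epsilon$ with $s,u,\epsilon$ independent and $u$ hidden. Dividing by $g(s)$ leaves the term $u/g(s)$, so the structural residual still depends on $s$. The conditional cumulants, however, are $c_2=a_2+b_2g(s)^2$ and $c_3=a_3+b_3g(s)^3$. They obey $b_3^2(c_2-a_2)^3=b_2^3(c_3-a_3)^2$.

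The converse is the main technical result.

**Proposition 2.** *For every $G$ there is a dense $G_\delta$ set $\Theta_G^*\subseteq\Theta_G$ such that, for every $\theta\in\Theta_G^*$ and every query $(H,\prec,j,i)$:*

*(i) if $p_\theta$ is flat, then $\{i,j\}$ is a non-edge of $G$;*

*(ii) if $p_\theta$ is algebraic, then $\{i,j\}$ is a non-edge or the visible edge $j\to i$ of $G$.*

For a reversed or invisible pair, we perturb the model so that $\Phi$ moves independently at arbitrarily many values of $s$, while staying in one finite-dimensional space of functions of $x_i$. An unknown link acts on that space through finitely many numbers, so it cannot absorb all the perturbations. The proof is in Appendix A.4.

### 3.2 Identifiability on arbitrary graphs

**Theorem 2 (Generic identifiability).** *Let $G$ be any DAG with private hidden parents, and let $\theta\in\Theta_G^*$. Let $P$ be the law of (3) after applying any increasing $C^1$ diffeomorphism of $\mathbb R$ to each observed variable. If a finite-rank model on any DAG $H$ has observed law $P$, then*
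$$T(G)\le T(H).$$
*Hence $P$ determines $T(G)$ as the least pattern among its finite-rank representations. Two such generic models with the same law have the same pattern. If both have maximal arid projections and no hidden mediators, they have the same ADMG.*

Taking a least pattern is unavoidable, because one can always add hidden parents that have no effect.

**Remark 1 (Limits of the model class).** If $h_i$ may depend on $K_i$, conditional distribution functions represent every positive density in every causal order. If infinite rank is allowed, expanding conditional quantile functions in an orthonormal basis does the same for square-integrable laws. Some exceptional laws must also be excluded within (2), as linear Gaussian pairs show.

A typical continuous function is rough. The next result shows that the identification does not depend on roughness.

For it, parametrize (3) by bounded functions, with $\log g_i^1,\log g_i^2$ in place of the scales and with no prescribed bound $B$. A *series prior* is the law of $\theta=\sum_k\xi_ke_k$ under three conditions:

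- the $e_k$ are bounded continuous parameters whose uniformly closed span contains all compactly supported continuous parameters;
- the $\xi_k$ are independent and have densities;
- $\sum_k|\xi_k|\|e_k\|_\infty<\infty$ almost surely.

Suitable Gaussian series of Gaussian bumps are examples with $C^\infty$ draws.

**Theorem 3 (Almost-sure identifiability).** *Let $G$ have private hidden parents, let the $\epsilon_i$ in (3) be Student with $\nu$ degrees of freedom, and let $d+3\le m<\nu-1$. Under any series prior, almost every $\theta$ has the following property. Every model (2) on a DAG $H$ with identity links, ranks at most $m$, positive densities $k_v$ and observed density $p_\theta$ satisfies $T(G)\le T(H)$.*

Here the rival needs no tail condition.

## 4 Population Oracle and Oracle Search

The *moment oracle* receives a query and reports whether the observed law is flat and whether it is algebraic. Queries and patterns depend on $H$ only through its projection and the sets $K_i,M_i$, so there are finitely many candidates. Fix an order for each. *Accept* $H$ if all its queries are algebraic and all its non-edge queries are flat.

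**Theorem 4 (Oracle soundness and completeness).** *For $P$ as in Theorem 2, the accepted patterns have a least element, and it is $T(G)$.*

*Proof of Theorems 2 and 4.* Steps (A) and (D) commute with coordinatewise diffeomorphisms. Flatness is therefore unchanged by them. So is being algebraic, after composing $h$ with the inverse diffeomorphism and enlarging $m$ and $b$. We may thus take $P$ to have density $p_\theta$.

By Proposition 1, every DAG carrying a finite-rank representation of the law is accepted. This includes $G$. By Proposition 2, every accepted $H$ satisfies $T(G)\le T(H)$. Applying this inequality in both directions gives the last claims of Theorem 2. □

## 5 Statistical Consistency

A standard minimum-distance argument turns these results into an estimator. For each $H$ in a finite list, fix a weakly compact set $\mathcal P_H$ of laws of models on $H$. For example, take (3) with a common bound, a common modulus of continuity and scales bounded below.

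Let $P_n$ be the empirical law of $n$ i.i.d. observations, and let $d_K$ be the Kolmogorov distance. Let $\widehat T_n$ be the least pattern, when one exists, among the $H$ with $d_K(P_n,\mathcal P_H)\le n^{-1/3}$.

**Corollary 5 (Pattern consistency).** *Suppose that $P\in\mathcal P_G$ satisfies the conclusion of Theorem 2 or Theorem 3, and that the candidate models are rivals allowed by that theorem. Then almost surely $\widehat T_n=T(G)$ for all large $n$.*

*Proof.* By the inequality of Vapnik and Chervonenkis (1971) and the Borel–Cantelli lemma, eventually $d_K(P_n,P)\le n^{-1/3}$. So $G$ is eventually retained. If $T(G)\not\le T(H)$, then $P\notin\mathcal P_H$. Compactness gives $d_K(P,\mathcal P_H)>0$, so $H$ is eventually rejected. □

## 6 Discussion and Limitations

The common frame is needed to form a location-scale residual, but visible edges are generically identifiable without it. They remain identifiable under unknown monotone distortions and alongside arbitrary hidden structure.

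Our theorems do not contain the LSNM-UV theorem. On bow-free graphs that are not maximal arid, that theorem can resolve pairs that we leave invisible, at the price of its frame and its residual assumptions. We do not claim that invisible pairs are beyond every method.

Genericity is relative to the class (3), and says nothing about a thin subclass such as $f_i^0\equiv0$. With unknown links we prove only topological genericity, and an almost-sure version remains open. The search is exhaustive, the estimator needs known compact classes, and we give neither rates nor experiments.

## A Technical Appendices

### A.1 Proof of Lemma 1

(i) We claim that at every stage $q$ is an integral of $p(x_i\mid x_{\prec i})\lambda(x_{\prec i})$ over the variables removed by (A), where $\lambda>0$ is determined by $p(x_{\prec i})$. This holds initially and is preserved by (A).

Since $i$ is last in $W$, step (D) divides $q$ by conditionals computed from $\int q\,dx_i$. These depend only on $\lambda$ and do not involve the integrated variables, so they can be absorbed into $\lambda$. The final conditioning is of the same kind. Set $\Lambda=\lambda/p(x_{\prec i})$.

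(ii) At every stage, $q$ is a probability density in $x_W$ for almost every value of its fixed arguments. Suppose these densities converge almost everywhere. Scheffé's lemma gives $L^1$ convergence after placing a Gaussian weight on the fixed arguments. All marginals then converge in $L^1$, and almost everywhere along a subsequence. Their limits are positive and finite, so products and ratios converge as well. Induct over the steps.

(iii) This is the argument of Tian and Pearl (2002). Put $q_W(x)=E_x\prod_{v\in W}k_v$. Then $q_X=p$, and $q_W$ depends only on the coordinates in $W\cup\mathrm{pa}(W)$.

If $v\in W$ has no child in $W$, then $\int q_W\,dx_v=q_{W\setminus\{v\}}$. Thus the procedure starts from $q_W$, and (A) preserves this form.

Different bidirected components involve disjoint sets of hidden noises, so $q_W$ factors over components. For $v\in W'$, the conditional used in (D) is therefore
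$$\frac{q_{\{u\in W:u\preceq v\}}}{q_{\{u\in W:u\prec v\}}}=\frac{q_{\{u\in W':u\preceq v\}}}{q_{\{u\in W':u\prec v\}}}.$$
The product telescopes to $q_{W'}$. At the end, $\Phi=q_{S_i}/q_{S_i\setminus\{i\}}$. □

### A.2 Proof of Proposition 1

For a non-edge, $j\notin S_i\cup\mathrm{pa}(S_i)$, so (4) does not involve $s$.

For both non-edges and visible edges, neither $Q_i$ nor the weight $\prod_{v\in S_i\setminus\{i\}}k_v$ depends on $s$ or on $x_i$. By (4), under $\Phi(\cdot\mid s,z)$ the variable $h_i(x_i)$ has the law of $\varphi_i(s,z)\cdot\eta$, where the law of $\eta$ depends only on $z$.

Fix $b$ and take $h=h_i$. Assumptions 1 and 2 give (Z1) and (Z2) for all large $m$. Take also $m\ge m_i$. For fixed $z$, $\mu_k$ is a polynomial of degree at most $k$ in $\varphi_i(s,z)$.

Let $\bar k=\max J$ and $D=D_J$. Each monomial of degree at most $D$ in $(\mu_k)_{k\in J}$ is a polynomial of degree at most $\bar kD$ in $m$ variables. These monomials are linearly dependent, because their number is
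$$\binom{D+m+1}{m+1}>\bar k^m\binom{D+m}{m}\ge\binom{\bar kD+m}{m}.$$
This proves (Z3). □

### A.3 Two auxiliary lemmas

**Lemma 6 (Closedness).** *For each query, the flat densities and each $\mathcal Z_{m,b}$ are $L^1$-closed among positive densities.*

*Proof.* Let $p_n\to p$. By Lemma 1(ii) we may assume $\Phi_n\to\Phi$ almost everywhere, which settles flatness. By Scheffé's lemma, the convergence also holds in $L^1(dy)$ for almost every $(s,z)$.

Let $h_n$ witness $p_n\in\mathcal Z_{m,b}$. If $h_n(y)>0$, then (Z2) gives
$$\exp\big(h_n(y)^{1/m}\big)\int_y^\infty\Phi_n\le m,$$
and the integral has a positive limit. The lower tail controls negative values in the same way. So the $h_n$ are pointwise bounded, and by Helly's theorem a subsequence converges pointwise to a nondecreasing $h$.

Condition (Z1) passes to the limit, and (Z2) follows from Fatou's lemma. The bound (Z2) makes each power of $h_n$ uniformly integrable, so the moments converge boundedly almost everywhere. Condition (Z3) says that the Gram determinant in $L^2([-b,b])$ of finitely many monomials in the moments vanishes. It therefore passes to the limit. □

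For a function $\zeta$ on the plane, let $R_\gamma\zeta(y)=\int\zeta(y-\gamma a_2,a_2)\,da_2$ be its image under $(a_1,a_2)\mapsto a_1+\gamma a_2$. The next lemma is the standard construction of an object that is invisible from finitely many directions (cf. Smith et al., 1977).

**Lemma 7 (One direction).** *Let $\gamma_0,\dots,\gamma_N$ be distinct, with $N\ge1$, and let $u\in C_c^\infty((-B,B))$. There is $\zeta\in C_c^\infty((-B,B)^2)$ with integral zero such that $R_{\gamma_0}\zeta=u^{(N)}$ and $R_{\gamma_n}\zeta=0$ for $n\ge1$.*

*Proof.* Put $Z(a_1,a_2)=u(a_1+\gamma_0a_2)\,v(a_2)$, where $v$ is a smooth bump of integral one supported close enough to zero. Then $R_{\gamma_0}Z=u$. We have $R_\gamma\partial_1=\partial_yR_\gamma$ and $R_\gamma\partial_2=\gamma\,\partial_yR_\gamma$. So we may take
$$\zeta=\prod_{n=1}^N\frac{\partial_2-\gamma_n\partial_1}{\gamma_0-\gamma_n}\,Z.\qquad\square$$

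### A.4 Proof of Proposition 2

Fix $b=2B+1$. If parameters converge almost everywhere, the joint densities of $(x,\omega)$ do too, and hence the observed densities converge in $L^1$. In particular, $\theta\mapsto p_\theta$ is continuous. There are finitely many distinct queries and countably many $m$. By Lemma 6 and Baire's theorem, it suffices to prove the following.

**Claim.** *Fix a query whose pair $(j,i)$ is linked in $G$, and a nonempty open set $\mathcal O\subseteq\Theta_G$. Then some $\theta\in\mathcal O$ has a law that is not flat. If the pair is not the visible edge $j\to i$ of $G$, then for each $m$ some $\theta\in\mathcal O$ has $p_\theta\notin\mathcal Z_{m,b}$.*

From now on, graphical terms refer to $G$. The candidate $H$ enters only through Lemma 1(i). Since the pair is linked, one of three cases holds:

- **(I)** $S$ is a cluster rooted at $\{i,j\}$;
- **(II)** $S=S_i$, $j\notin S$, and $j\in\mathrm{pa}(c)$ for some $c\in S$;
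- **(III)** $S=S_j$, $i\notin S$, and $i\in\mathrm{pa}(c)$ for some $c\in S$.

In (II) and (III), call $c$ the *reader* of the *outside endpoint*. In (II), unless the pair is the visible edge $j\to i$, Definition 2.2 lets us choose $c$ so that
$$c\ne i\quad\text{or}\quad j\in M_i.\tag{5}$$
In all cases, every vertex of $S\setminus\{i,j\}$ has a child in $S$.

**Step 1: A step-function model.** For some $\theta_0,\delta,r$, the set $\mathcal O$ contains every parameter within $\delta$ of $\theta_0$ on the cube of half-width $r$. Partition $\mathbb R$ into finitely many intervals, called *cells*, one of which is $(r+1,\infty)$. With the partition fine enough, choose parameters in the allowed ranges that are constant on products of cells and within $\delta/2$ of $\theta_0$ on the cube of half-width $r+1$.

For $v\in S$, modify the model on the private event $\omega_v>r+1$. There, set $\psi_v=0$ and $g_v^2=0$, and use $\omega_v$ to draw $(f_v^0,f_v^2)=(a_1,a_2)$ uniformly from $(-B,B)^2$. On this event,
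$$x_v=f_v^1(K_v)+a_1+g_v^1(K_v)a_2.\tag{6}$$
Step 6 repairs the discontinuities and the zero scale. Below, the conditional density of each $x_v$ is averaged over its private parent, and is positive.

**Step 2: Local factors.** In topological order, choose for each $v\in X$ an open interval $I_v$ inside a cell. For $v\notin S$, take $I_v\subset(-1,1)$. For $v\in S$, take $I_v\subset f_v^*+(-B,B)$, where $f_v^*$ is the value of $f_v^1$ on $\prod_{u\in K_v}I_u$. All these intervals lie in $[-b,b]$. In (II) and (III), cut the interval of the outside endpoint into finitely many *pieces*, whose number is fixed in Step 4.

Each $g_v^1$ with $v\in S$ will receive one new value. The exception is a reader whose outside endpoint is not in $M_c$, which will receive one new value per piece. Let $N_v$ be the total number of old and new values.

For $v\in S\setminus\{i,j\}$, fix a nonzero $N_v$-th derivative $\beta_v$ of a function in $C_c^\infty(I_v)$. Then shrink $I_v$ to an interval on which $\beta_v>0$.

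Now assign the new value of $g_v^1$ on $\prod_{u\in K_v}I_u$, piece by piece for the exceptional reader. Choose all new values in $(0,B]$, within $\delta/2$ of the value they replace, and distinct from each other and from all old values. Call the resulting observed density $p_0$.

Apply Lemma 7 to the values of $g_v^1$, adding unused directions if needed. For each $v\in S$, it gives a bounded signed density of $(a_1,a_2)$, with integral zero, whose image under (6) is
$$\pi_v(x)=e(x_v)\prod_{u\in\mathrm{pa}(v)}\mathbf 1_{I_u}(x_u).\tag{7}$$
Here $e=\beta_v$ for $v\notin\{i,j\}$. For $v\in\{i,j\}$, $e$ is any $N_v$-th derivative of a function in $C_c^\infty(I_v)$. The indicators for $K_v$ come from Lemma 7. Those for $M_v$ are imposed by multiplication, since functions of $Q_v$ may depend on $x_{M_v}$.

By linearity, the reader's factor may also be multiplied by any step function on the pieces. Call a function of an endpoint *available* if it is such a derivative, for an endpoint in $S$, or such a step function, for the outside endpoint. Available functions vanish outside the endpoint's interval.

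**Step 3: Combining the factors.** Let $\alpha_l(x_i)$ and $\chi_l(x_j)$ be available for $l=1,\dots,L$. Let $\zeta_{v,l}$ be the signed densities of Step 2 that use $\alpha_l$ and $\chi_l$, and let $\pi_{v,l}$ be their images.

Choose a bidirected spanning tree of $S$. The endpoints of each tree edge $e$ share a hidden noise. Its position within its cell supplies a uniform variable independent of all the cells of the hidden noises. Use these variables to give each tree edge an independent uniform label $\ell_e\in\{1,\dots,L\}$ and an independent fair sign $\sigma_e$. At $v\in S$, add
$$\varepsilon\sum_{l=1}^L\Big(\prod_{e\ni v}\sigma_e\mathbf 1\{\ell_e=l\}\Big)\zeta_{v,l}$$
to the uniform density of $(a_1,a_2)$. For small $\varepsilon$, the result is a probability density.

Expand the product of the conditional densities and average over signs and labels. Suppose a term takes the perturbation at a nonempty proper subset of $S$. Then the sign of a tree edge leaving that subset appears exactly once, and the term vanishes. If a term takes the perturbation at all of $S$, all the indices $l$ must agree.

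For some constant $\varepsilon'>0$, the observed density is therefore
$$p_0+\varepsilon'w\sum_l\prod_{v\in S}\pi_{v,l}=p_0(x)+\varepsilon'w(x)\,\beta(x)\sum_{l=1}^L\alpha_l(x_i)\chi_l(x_j).\tag{8}$$
Here $w=E_x\prod_{v\notin S}k_v>0$. The function $\beta$ collects the $\beta_v$ and the indicators in (7) for coordinates other than $i,j$. Every $v\in S\setminus\{i,j\}$ has a child in $S$, so $\beta_v$ is always accompanied by $\mathbf 1_{I_v}$. Hence $\beta\ge0$, and $\beta>0$ when its arguments lie in their intervals.

**Step 4: The effect on $\Phi$.** For $x_i\in I_i$, we can write $w$ as a finite sum
$$w(x)=\sum_\rho\kappa_\rho(x_i)\,w_\rho(x_{-i}),\qquad\kappa_\rho>0,\quad w_\rho\ge0.$$
In (I) and (II), there is a single $\kappa_\rho\equiv1$. In (III), the $\kappa_\rho$ are the finitely many conditional densities of $x_i$ from Step 1.

Choose an $(m+1)$-dimensional space $\mathcal A$ of available functions of $x_i$ with $\int\alpha\kappa_\rho=0$ for all $\rho$. In (I) and (II), derivatives have integral zero automatically. In (III), use sufficiently many pieces. Choose the $\chi_l$ with disjoint supports, each positive on an interval $J_l$. In (II), this uses $L$ pieces.

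Write $p_t$ for (8), where $t=(\alpha_1,\dots,\alpha_L)$ ranges over the unit ball of $\mathcal A^L$. Choosing the signed densities linearly in $\alpha_l$, one $\varepsilon$ serves for all $t$.

By the choice of $\mathcal A$, $\int(p_t-p_0)\,dx_i=0$. So the marginal of $x_{\prec i}$, and with it $\Lambda$, does not depend on $t$. For almost all $s\in J_l$ and $z\in\prod I_v$, Lemma 1(i) gives the exact identity
$$\Phi_t(\cdot\mid s,z)=\Phi_0(\cdot\mid s,z)+\alpha_l\,\kappa_{s,z},\tag{9}$$
where
$$\kappa_{s,z}=\varepsilon'\chi_l(s)\sum_\rho\kappa_\rho\int\beta\,w_\rho\,\Lambda\,dx'.$$
The integrals are finite, because $p_t$ and $p_{-t}$ are both nonnegative and so $|p_t-p_0|\le p_0$. Thus $\kappa_{s,z}$ is a positive multiple of a convex combination of the $\kappa_\rho$.

For the first part of the Claim, take $L=2$ and $t=(\alpha,0)$ with $\alpha\ne0$. Then $\Phi_t-\Phi_0$ is nonzero on $J_1$ and zero on $J_2$. So $p_0$ and $p_t$ cannot both be flat.

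**Step 5: Excluding all links.** Now suppose the pair is not the visible edge $j\to i$. We first fix two objects that do not depend on $L$.

*A finite-dimensional space.* By (5), $g_i^1$ received at most one new value. So the finitely many conditional densities $k$ of $x_i$ in the model for $p_0$ can be fixed independently of $L$. The same holds for $\mathcal A$, and for the partition of the $x_i$-axis generated by the cells, $I_i$ and its pieces.

Let $V$ be spanned by the functions $k\mathbf 1_C$, with $C$ in this partition, and the functions $\alpha\kappa_\rho$, with $\alpha\in\mathcal A$. All other conditional densities depend on $x_i$ only through this partition. Hence $p_0(\cdot,x_{-i})\in V$, and by Lemma 1(i) all the functions in (9) lie in $V$.

*A number of moments.* There is $k_0$ such that
$$\alpha\mapsto\Big(\int h^k\alpha\kappa\Big)_{k=1}^{k_0}\quad\text{is injective on }\mathcal A\tag{10}$$
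for every $h$ satisfying (Z1) and every convex combination $\kappa$ of the $\kappa_\rho$.

Otherwise, Helly's theorem and compactness give such $h,\kappa$ and a nonzero $\alpha$ for which the integrals vanish for all $k\ge1$. They also vanish for $k=0$. The image under $h$ of the signed measure $\alpha\kappa\,dy$ then has compact support and zero moments, so it is zero. As $h$ is strictly increasing on $[-b,b]$ and $\kappa>0$, this forces $\alpha=0$, a contradiction.

*The count.* Fix $\tau=(z,s_1,\dots,s_L)$ with $s_l\in J_l$ and $z\in\prod I_v$, such that (9) holds. Consider pairs consisting of

- a linear map $A:V\to\mathbb R^{k_0}$ for which every map $\alpha\mapsto A(\alpha\kappa_{s_l,z})$ is injective on $\mathcal A$;
- nonzero polynomials $P_J$ of degree at most $D_J$, one for each $J\subseteq\{1,\dots,k_0\}$ of size $m+1$.

Call $t$ *exceptional for $\tau$* if, for some such pair,
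$$P_J\big([A\Phi_t(\cdot\mid s_l,z)]_J\big)=0\quad\text{for all }J\text{ and }l.$$

The pairs lie in a Euclidean space whose dimension $d_0$ does not depend on $L$. Fix a pair and an index $l$. By injectivity and (9), there is $J$ for which $\alpha_l\mapsto[A\Phi_t(\cdot\mid s_l,z)]_J$ is an affine bijection. So $\alpha_l$ lies in an algebraic set of dimension at most $m$.

We use two standard facts (Bochnak et al., 1998). A semialgebraic set whose fibres over $\mathbb R^{d_0}$ have dimension at most $e$ has dimension at most $d_0+e$. Its projections are semialgebraic and have no larger dimension. Hence the exceptional $t$ form a set of dimension at most $d_0+mL$. Choose $L>d_0$. This set is then null in $\mathcal A^L$, which has dimension $(m+1)L$.

Being exceptional is a semialgebraic condition on $t$ and the data in (9), so it is jointly measurable in $(t,\tau)$. By Fubini's theorem, some $t$ is exceptional for almost no $\tau$.

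Suppose $p_t\in\mathcal Z_{m,b}$, with witness $h$. Define $Av=(\int h^kv)_{k=1}^{k_0}$ on the subspace of $V$ where these integrals converge absolutely, and extend $A$ linearly to $V$. By (Z1) and (Z2), that subspace contains the functions in (9) for almost every $(s,z)$. By (10) and (Z3), $t$ is then exceptional for almost every $\tau$. This is a contradiction, so $p_t\notin\mathcal Z_{m,b}$.

**Step 6: Returning to $\mathcal O$.** By Lemma 6, the conclusions of Steps 4 and 5 persist under small $L^1$ changes of the density.

First replace each zero scale by a small $\sigma>0$. This convolves the density of (6) with an approximate identity, so the observed densities converge in $L^1$ as $\sigma\to0$.

Next approximate the resulting Borel parameters almost everywhere by continuous ones in the allowed ranges. Clip the approximations to within $\delta$ of $\theta_0$ on the cube of half-width $r$. Interpolate continuously to the unclipped functions outside the cube of half-width $r+1$. The limit is unchanged, since it is within $\delta$ of $\theta_0$ on the larger cube. The approximations lie in $\mathcal O$, and their densities converge in $L^1$. This proves the Claim. □

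### A.5 Proof of Theorem 3

Let $\varrho$ be the Student density and put $\varrho^\otimes(x)=\prod_v\varrho(x_v)$. Fix a query, and take $h(y)=y$, $J=\{1,\dots,m+1\}$ and $b=5$.

Let $\Delta_1(p)$ be the integral over $z$ of the Gram determinant that expresses (Z3) for this $J$. Let
$$\Delta_0(p)=\int\frac{\{\Phi(y\mid s,z)-\Phi(y\mid s',z)\}^2}{\varrho(y)}\,dy\,ds\,ds'\,dz.$$
In both, the coordinates of $s,s',z$ range over $[-b,b]$.

If $p/\varrho^\otimes$ lies between two positive constants, then so does $\Phi/\varrho$, by induction over (A) and (D). Since $m+1<\nu$, the required moments are bounded. By Lemma 1(ii) and dominated convergence, $\Delta_0$ and $\Delta_1$ are continuous along $L^1$-convergent sequences that satisfy common bounds of this kind.

*Analyticity.* Let $F$ and $e^\gamma$ be the location and scale of $x_i$ in (3). Then
$$\frac{k_i}{\varrho(x_i)}=e^{-\gamma}\Big(\frac{\nu+(x_i-F)^2e^{-2\gamma}}{\nu+x_i^2}\Big)^{-(\nu+1)/2}.$$
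The bracket is an analytic function of $\theta$ with values in the Banach algebra of bounded functions. It is bounded away from zero on bounded sets of parameters. Real powers, products and quotients of such functions are analytic, and integration against a probability density is a bounded linear map. Hence $\Delta_0(p_\theta)$ and $\Delta_1(p_\theta)$ are real-analytic on the Banach space of bounded Borel parameters.

*Rivals force zeros.* Suppose a rival on $H$ has density $p_\theta$. At its non-edge queries, (4) gives $\Delta_0=0$.

At any query of $H$, fix $z$ and let $\eta$ be as in Appendix A.2. The vectors $a$ with $E|a\cdot\eta|^{m+1}<\infty$ form a linear subspace. It contains $\varphi_i(s,z)$ for almost every $s$, because $\Phi$ has finite moments of that order. Replace $\eta$ by its orthogonal projection onto this subspace. The count in Appendix A.2 then gives $\Delta_1=0$.

*The functions are not identically zero.* We show this for $\Delta_0$ when the pair is linked in $G$. We show it for $\Delta_1$ when, in addition, the pair is not the visible edge $j\to i$.

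Run Steps 1–4 of Appendix A.4 with $B=2$, starting from zero locations and unit scales. This gives a density with $\Delta_0>0$.

For $\Delta_1$, note that in (I) and (II) the function $g_i^1$ has at most two values. So Lemma 7 applies at $i$ with $N_i=1$, and every smooth function with integral zero and compact support in $I_i$ is available. In (III) there is a single $\kappa_\rho$, and the pieces may be arbitrarily fine.

No nonconstant polynomial is orthogonal to all functions of integral zero on an interval. In each case we can therefore choose $\mathcal A$ so that (10) holds for $h(y)=y$ with $k_0=m+1$. The count in Step 5 now gives $\Delta_1(p_t)>0$ for some $t$.

Replace the zero scales by $\sigma\in(0,1]$. The conditional densities stay between fixed positive multiples of $\varrho$. The lower bound comes from the unmodified event, and the upper bound holds because the density of (6) is bounded with bounded support. So the relevant $\Delta$ is positive for small $\sigma$, that is, at a bounded Borel parameter.

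This parameter is an almost-everywhere limit of a uniformly bounded sequence in the span of the $e_k$. Hence $\Delta>0$ at some finite combination $\theta^*$.

*Probability one.* Let $\theta_{>N}=\sum_{k>N}\xi_ke_k$, which tends to zero in norm almost surely. The event $\Delta(p_{\theta^*+\theta_{>N}})>0$ therefore has probability tending to one.

Take $N$ large enough that $\theta^*$ is a combination of $e_1,\dots,e_N$. On this event, conditionally on $\theta_{>N}$, $\Delta(p_\theta)$ is a nonzero analytic function of $(\xi_1,\dots,\xi_N)$. Its zero set is Lebesgue null. Letting $N\to\infty$ shows that $\Delta(p_\theta)>0$ almost surely.

There are finitely many queries. So almost surely every non-edge of a rival is a non-edge of $G$, and every visible edge of a rival is a non-edge or the same visible edge of $G$. That is, $T(G)\le T(H)$. □
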